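# Counting Stolen Records: How Much Can Dataset Inference Prove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset inference lets the owner of $m$ private records prove that a suspect model depends on them. We ask *how many* of the records the owner can prove were used, without assuming anything about the suspect's training procedure. We work in the linear model of Maini, Yaghini and Papernot, with $D\to\infty$ noise dimensions and an adversary who includes all $m$ records in a training set of size $N$. For a fixed share $m/N$, the largest provable number is $(1+o(1))\,m^2/N$ whenever $D\ll N/\log N$, and it is $(1-o(1))\,m$ once $D\gg N/\log N$. Below this threshold, an owner who supplied 1% of the training set can prove the use of only 1% of their records, however strong the evidence of theft. For a vanishing share we find the exact transition curve. The upper bounds come from a learner that opens only the provable number of records, yet whose model has asymptotically the same joint law with the *entire* dataset. The construction extends to noisy gradient descent on any architecture. For maximum-margin classifiers, in contrast, counting is easy.

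## 1 Introduction

Training sets are often pooled from many sources, each a small part of the whole. Dataset inference (DI), introduced by Maini et al. (2021), gives each source a way to detect unauthorized use. It adds up weak per-record signals, so it succeeds even when membership inference (MI) cannot identify any one record. Its verdict, however, only says that the model is not independent of the data. An accused party can concede this and claim to have looked at a small sample. This raises a question of extent: *how many records can the owner prove were used?*

One might expect averaging to settle this question too. If only a tenth of the records were used, the margins of the owner's records should look like a mixture of two populations, and a large dataset should expose the mixture.

Our key observation is that the records a learner opens can compensate for those it leaves closed. By randomizing their weights and reshaping its noise, the learner can make the mixture coincide with a single population, except far in the tails. Only two constraints limit this. A small sample cannot be strongly correlated with the sum of all the records, and a closed record cannot be kept from having an unusually low margin. Each constraint gives the owner a certificate, and we show that over wide ranges no other certificate does better.

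In summary:

- We define the *provable count*, a lower confidence bound on the number of records opened that is valid against every learner.
- We determine it, including the leading constant, in three regimes of the linear model. For a fixed share, detection needs $D\gg1$, proving that nearly all records were used has threshold $N/\log N$, and MI needs $D\gtrsim N$.
- We show that one subsample, fixed before training, can reproduce a whole trajectory of noisy gradient descent.
- We show that maximum-margin training lets the owner prove the use of all but $O(N/D)$ records.

All proofs are in the Appendix.

## 2 Related Work

**Dataset Inference.** Maini et al. (2021) analyze detection in the linear model. Their Appendix F studies, experimentally, an adversary who pools stolen records with its own. Szyller et al. (2023) examine false positives and negatives, and Maini et al. (2024) extend DI to language models. Zhang et al. (2025) stress that a proof of data use needs a sound null hypothesis. Our first certificate uses the margin sum of DI, a relative of the tracing statistic of Dwork et al. (2015).

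**Usage Estimation.** Tong et al. (2025) estimate the fraction of a dataset that was used, calibrating with shadow models. Łapacz et al. (2026) use mixture proportion estimation instead. These works are the closest in aim. They do not ask what can be certified against every training procedure, and we know of no earlier answer to that question.

**Counting Non-Null Hypotheses.** Our second certificate follows Schweder and Spjøtvoll (1982) and Meinshausen and Rice (2006). For Gaussian location mixtures, Brennan et al. (2020) show that order $\gamma^{-4}$ observations are necessary and sufficient to count a constant fraction of effects of size $\gamma$. Here $\gamma=\sqrt{D/N}$, which would suggest a threshold at $D\asymp\sqrt N$. We show that the threshold is $N/\log N$, because a learner need not produce a location mixture.

**Subsampling and Noise.** Stochastic gradient samplers can shrink their injected noise to offset minibatch variance (Ma et al., 2015). Das et al. (2023) analyze this correction, with errors polynomial in the dimension and inverse batch size. Chen et al. (2026) obtain high-accuracy samplers from stochastic queries. These methods take fresh samples as they run, whereas we need a single subset and sharp constants. Our splitting of a record's contribution resembles the privacy blanket of Balle et al. (2019). Our Lemma 1 is an explicit case of the Riesz decomposition for the heat equation (Doob, 1984).

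## 3 Threat Model and Definition of the Provable Count

A victim holds a dataset $S$ of $m$ independent records from a distribution $\mathcal D$. The victim knows $\mathcal D$, sees the weights of the suspect model $f$, and may reveal all of $S$. Fix $\alpha\in(0,1/2)$.

**Definition 1 ($k$-Reader).** A $k$-reader is a randomized procedure that opens at most $k$ records of $S$, possibly adaptively, and outputs a model. It may know $\mathcal D$ and use any data independent of $S$.

**Definition 2 (Provable Count).** A *certificate* is a possibly randomized statistic $\hat k(f,S)$ such that $\mathbb P[\hat k>k]\le\alpha$ for every $k$ and every $k$-reader. The *provable count* $k^*$ of an adversary is the supremum of the numbers $k$ for which some certificate satisfies $\mathbb P[\hat k\ge k]\ge1/2$ on that adversary's model.

The case $k=0$ is the false-positive requirement of DI. The definition gives our tool for upper bounds:

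> If a $k$-reader reproduces the adversary's joint law of $(f,S)$ to total variation less than $1/2-\alpha$, then $k^*\le k$.

## 4 Theoretical Results

**Setup.** We use the model of Maini et al. (2021). A record has a uniform label $y\in\{\pm1\}$ and input $\mathbf x=(y\mathbf e,\mathbf x_2)$, where $\mathbf e$ is fixed and $\mathbf x_2\sim\mathcal N(0,\sigma^2I_D)$.

**Architecture.** The adversary pools $S$ with $N-m$ records of its own. It trains the one-pass linear classifier, whose weights are $\sum_i y_i\mathbf x_i$. The signal weights are constant. With $z_i=y_i\mathbf x_{2,i}/\sigma$, the noise weights are $\sigma W$, where

$$W=\sum_{i=1}^m z_i+\sqrt{N-m}\;G,\qquad z_1,\dots,z_m,G\ \text{ i.i.d. }\ \mathcal N(0,I_D).$$

Define

$$\tau=\frac mN,\qquad R=\frac{mD}{N},\qquad L=\log\min\{m,R\},\qquad \beta=1-e^{-\sqrt{2DL/N}}.$$

Here $R$ is the squared signal-to-noise ratio of the margin test. We take limits with $m\to\infty$ and $R\to\infty$, so that DI succeeds.

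### 4.1 Counting v/s Detecting

**Theorem 1 (Success of Counting).** $k^*\ge(1-o(1))\,m\max\{\tau,\beta\}$.

The main result is the converse.

**Theorem 2 (Limits of Counting).** *Theorem 1 is asymptotically exact in each of the following regimes.*

- *(a) If $D\log m=o(m^2/N)$, then $k^*\sim m^2/N$.*
- *(b) If $m=o(D)$, then $k^*\sim\beta m$.*
- *(c) If $\tau=o(\beta)$ and $L\sim\log m$, then $k^*\sim\beta m$.*

*In every regime, $k^*=O\big(m\max\{\tau,\ \beta\sqrt{(\log m)/L}\}\big)$. In particular, Theorem 1 is tight up to a constant factor whenever $R\ge m^{\Omega(1)}$.*

For fixed $\tau\in(0,1)$ it follows that

$$\frac{k^*}{m}\longrightarrow\begin{cases}\tau,&1\ll D\ll N/\log N,\\ 1,&D\gg N/\log N.\end{cases}$$

If instead $\tau\to0$ and $2D(\log m)/N\to c^2\in(0,\infty)$, then $k^*/m\to1-e^{-c}$.

**Example.** Let $m=N/100$ and $D=N^{0.9}$. The margin test rejects independence with p-value $\exp(-\Theta(N^{0.9}))$, and the adversary did use every record. Still, for large $N$, the victim cannot refute the claim that only 1.01% of the records were opened.

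### 4.2 Other Learners

A *noisy-sum procedure* outputs $w\in\mathbb R^p$ one coordinate at a time:

$$w_t=\sum_{i=1}^m g_{i,t}+\xi_t,\qquad \xi_t\ \text{ i.i.d. }\ \mathcal N(0,1).$$

Here $g_{i,t}$ is a function of record $i$ and of $w_1,\dots,w_{t-1}$. Write $g_i=(g_{i,t})_{t\le p}$.

Full-batch gradient descent with Gaussian noise has this form, for any architecture. The vector $g_i$ concatenates the gradients of record $i$ over all steps, in units of the noise. Gradients on the adversary's own data are functions of the past and can be subtracted.

**Theorem 3 (Noisy Training).** *There is an absolute constant $C$ with the following property. Fix any dataset, and suppose that with probability at least $1-\varepsilon_0$,*

$$\max_i|g_i|\le\delta,\qquad \sum_i g_ig_i^\top\preceq\kappa I.\tag{1}$$

*Let $\eta\in(0,1]$ and $\varepsilon\in(0,1/2]$, and let $\lambda\in(0,1)$ satisfy*

$$\lambda\ge\max\Big\{(1+\eta)\frac{\kappa}{1+\kappa},\ \ C\eta^{-5/2}\,\delta\sqrt{\log(m/\varepsilon)}\Big\}.$$

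*Then the law of $w$ can be reproduced to total variation $\varepsilon+\varepsilon_0$ by a procedure that selects each record independently with probability $\lambda$ before training, and opens no other record.*

The numbers of parameters and steps enter only through $\delta$ and $\kappa$. The linear model has $g_i=z_i/\sqrt{N-m}$, so Theorem 1 shows that the term $\kappa/(1+\kappa)$ is sharp.

Not every learner can be imitated in this way.

**Theorem 4 (Maximum Margin).** *Let $\mathbf x\sim\mathcal N(0,I_D)$ and $y=\operatorname{sgn}\langle\mathbf e,\mathbf x\rangle$, with $2\le D\le N$. If the adversary outputs the maximum-margin homogeneous halfspace on its $N$ records, then*

$$k^*\ge m-\frac{2\pi eN\log(1/\alpha)}{D-1}.$$

Thus $k^*/m\to1$ as soon as $R\to\infty$. This classifier is determined by at most $D$ support vectors, yet nearly all records can be shown to have been opened. The evidence is the absence of mistakes on $S$.

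## 5 Certificates and Readers

### 5.1 Two Certificates

Let $s_i=\langle z_i,W\rangle/|W|$ be the normalized margin of record $i$ in the noise coordinates. Fix $t>0$ in advance, and put $p_t=\Phi(-t)$ and $M=\#\{i:s_i\le-t\}$. The victim reports the larger of

$$\hat k_1=\frac1D\Big(\sum_{i}s_i-\sqrt{2m\log(2/\alpha)}\Big)_+^2,\qquad \hat k_2=m-\frac{M}{p_t}-\sqrt{\frac{2m}{\alpha p_t}},$$

or zero if $W=0$. The first asks how many records are needed to explain the total margin. The second asks how many are needed to explain the shortage of low margins.

### 5.2 The Reader

The reader draws independent *coins* $\theta_i=(\mu_i,v_i)\in\mathbb R\times[0,\infty)$ from a law $\pi$, and outputs

$$w\sim\mathcal N\Big(\sum_i\mu_ig_i,\ \ I-\sum_iv_ig_ig_i^\top\Big).\tag{2}$$

A record with coin $(0,0)$ is never opened. The true procedure has every coin equal to $(1,0)$.

Giving each opened record the coin $(1/\lambda,(1-\lambda)/\lambda^2)$ is inverse-probability weighting with covariance correction. It matches two moments. We give a small fraction of the opened records other coins, chosen to match the density itself.

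The effect of one coin on the density in (2) is described by

$$K_{(\mu,v)}(u,q)=\frac{\mathbf 1\{vq<1\}}{\sqrt{1-vq}}\exp\Big(\frac{\mu u-vu^2/2-\mu^2q/2}{1-vq}\Big).$$

Call $\pi$ *exact at* $(u,q)$ if

$$\int K_\theta(u,q)\,\pi(d\theta)=K_{(1,0)}(u,q)=e^{u-q/2}.$$

We construct laws with mass $1-\lambda$ at $(0,0)$ that are exact on a whole rectangle. We then replace the true coins one at a time, incurring no error until some record leaves the rectangle.

## 6 Discussion and Conclusion

The strength of a DI verdict and the extent of use that it proves are different quantities. At a fixed share, the evidence grows linearly with $D$ while the provable count stays at $m^2/N$, until $D$ nearly reaches $N$. A larger claim must rest on assumptions about the training procedure. Such assumptions may be reasonable, since our reader is deliberately engineered, but the model and the data cannot confirm them.

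Maini et al. (2021) suggested that differential privacy need not prevent DI. Theorem 3 shows that Gaussian noise can nevertheless limit the count, provided the per-record gradients are not strongly aligned.

Two gaps remain. We do not determine the leading constant outside regimes (a)–(c), apart from the case $\max\{\tau,\beta\}\to1$. Outside those regimes, if $R=m^{o(1)}$, our bounds can also differ by a factor of order $\sqrt{\log m/\log R}$.

## Appendix

### A.1 Preliminaries

"With high probability" means with probability $1-o(1)$. We use three standard facts about standard Gaussian vectors.

- **(G1)** An $A$-Lipschitz function exceeds its mean by $At$ with probability at most $e^{-t^2/2}$.
- **(G2)** With high probability, $\|\sum_{i\le m}z_iz_i^\top\|\le(\sqrt m+\sqrt D+m^{1/4})^2$.
- **(G3)** If $0\preceq A\preceq I$, then $\mathbb P[z^\top Az>2\operatorname{tr}A+8\log m]\le m^{-2}$. This follows from $\mathbb Ee^{z^\top Az/4}\le e^{\operatorname{tr}A/2}$.

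We also use a consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a random symmetric matrix $Y$,

$$\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y).\tag{3}$$

### A.2 Success of Counting (Theorem 1)

**Validity.** We may assume that a $k$-reader opens exactly $k$ records. The opened $z_i$, in order of opening, are independent standard Gaussians. Given these, their indices and the output, the closed records have independent $\mathcal N(0,1)$ margins. Hence

$$\sum_is_i\le\sqrt k\,|G_1|+\sqrt{m-k}\;\xi$$

for independent standard Gaussians $G_1\in\mathbb R^D$ and $\xi\in\mathbb R$. The right side is $\sqrt m$-Lipschitz with mean at most $\sqrt{kD}$. By (G1), $\mathbb P[\hat k_1>k]\le\alpha/2$.

Also, $M$ is at least a $\mathrm{Bin}(m-k,p_t)$ variable. Chebyshev's inequality gives $\mathbb P[\hat k_2>k]\le\alpha/2$.

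**Power.** For the adversary, $\sum_{i\le m}z_i-\tau W$ is independent of $W$ and has law $\mathcal N(0,m(1-\tau)I)$. Thus

$$\sum_is_i=\tau|W|+O_P(\sqrt m)=\sqrt{mR}+O_P(\sqrt m),$$

and $\hat k_1=(1+o_P(1))\,\tau m$.

For $\hat k_2$, choose $p_t=Le^{-L}$, so that $t\sim\sqrt{2L}$. Conditioning all $N$ vectors on their sum gives $s_i=|W|/N+\xi_i-\bar\xi$. Here $\xi_1,\dots,\xi_N$ are independent standard Gaussians with average $\bar\xi$.

Since $D\ge R\to\infty$, with high probability $s_i\ge\xi_i+\gamma$ for all $i$, where $\gamma=(1-D^{-1/4})\sqrt{D/N}$. Using $\Phi(-t-\gamma)\le e^{-t\gamma}p_t$, we get

$$\hat k_2\ge m(1-e^{-t\gamma})-O_P\big(\sqrt{m/p_t}\big).$$

The first term is $(1-o(1))\beta m$. Finally, $\sqrt{m/p_t}=m\min\{1,\sqrt{D/N}\}/\sqrt L=o(\beta m)$. ∎

### A.3 Construction of the Coins

Let $\mathcal L=\partial_q+\frac12\partial_u^2$, and let $\varphi_t$ be the $\mathcal N(0,t)$ density. Direct calculation gives, for $0\le q<t$ and $r>0$,

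$$K_{(x/t,\,1/t)}(u,q)=\frac{\varphi_{t-q}(x-u)}{\varphi_t(x)},\qquad K_{(\mu/r,\,v/r^2)}(u,q)=K_{(\mu,v)}\Big(\frac ur,\frac q{r^2}\Big).\tag{4}$$

Moreover $K_\theta(0,0)=1$, and $\mathcal LK_\theta=0$ where $vq<1$. Write $\nu^{[r]}$ for the image of a measure $\nu$ under $(\mu,v)\mapsto(\mu/r,v/r^2)$.

**Lemma 1.** *Let $0<a<b$. Let $h$ be smooth on $[-b,b]\times[0,q_1]$, with*

$$\mathcal Lh=0,\qquad h(0,0)=1,\qquad 1/B\le h\le B,\qquad|\partial_uh|\le B.$$

*There are $q_0,C>0$, depending only on $a,b,q_1,B$, and a probability measure $\nu$ on $\mathbb R\times(0,\infty)$, such that for $|u|\le a$ and $0\le q<q_0$,*

$$\int K_\theta(u,q)\,d\nu=h(u,q),\qquad\int e^{(a-|u|)^2v/2}K_\theta(u,q)\,d\nu\le C.$$

*Proof.* Define $A$ by $e^{A(b-a)/2}=6B$, and put $q_0=\min\{q_1,2/A^2\}$. The function

$$F(u,q)=\exp\Big(A\big(\tfrac{a+b}2-|u|\big)-\tfrac12A^2q\Big)$$

satisfies $\mathcal LF=0$ for $u\ne0$. For $q\le q_0$, we have $F/h>2$ when $|u|\le a$, and $F/h<1/2$ when $|u|=b$.

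Fix a smooth concave $\psi$ with $\psi(x)=x$ for $x\le1/2$ and $\psi(x)=1$ for $x\ge2$. Set $\tilde h=h\,\psi(F/h)$ for $|u|\le b$, and $\tilde h=F$ for $|u|\ge b$. Then $\tilde h$ is smooth, positive and bounded, has bounded derivatives, and equals $h$ for $|u|\le a$. On $a\le|u|\le b$, the chain rule gives

$$-\mathcal L\tilde h=-\tfrac12h\,\psi''(F/h)\,\big(\partial_u(F/h)\big)^2\in[0,C'].$$

Elsewhere $\mathcal L\tilde h=0$. By Itô's formula,

$$\tilde h(u,q)=\int\varphi_{q_0-q}(x-u)\,\tilde h(x,q_0)\,dx+\int_q^{q_0}\!\!\int\varphi_{t-q}(x-u)\,(-\mathcal L\tilde h)(x,t)\,dx\,dt.\tag{5}$$

Consider the nonnegative measure on $\mathbb R\times(0,q_0]$ with density $-\varphi_t(x)\mathcal L\tilde h(x,t)$, plus the measure $\varphi_{q_0}(x)\tilde h(x,q_0)\,dx$ on the line $t=q_0$. Let $\nu$ be its image under $(x,t)\mapsto(x/t,1/t)$. By (4), equation (5) says that $\int K_\theta\,d\nu=\tilde h$. Evaluating at $(0,0)$ shows that $\nu$ has mass one.

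For the last claim, insert the factor $e^{(a-|u|)^2/(2t)}$ into (5). The first term, where $t=q_0$, is at most $e^{a^2/(2q_0)}\sup\tilde h$. The second is at most $2C'q_0$, because

$$\int_{|x|\ge a}\varphi_{t-q}(x-u)\,dx\le2e^{-(a-|u|)^2/(2t)}.\qquad∎$$

We need two laws for the coins. The first removes nearly the least possible variance. The second is exact on a nearly maximal interval.

**Lemma 2.** *In each case below there is a law $\pi$ with mass $1-\lambda$ at $(0,0)$ and the stated properties.*

*(i) Let $\lambda\in(0,1)$ and $0<\rho\le\rho_0$, and put $\omega=\rho^2\lambda^2/2$. For $|u|\le\rho\lambda$ and $0\le q<q_0\rho^2\lambda^2$, the law $\pi$ is exact, and*

$$\int e^{\omega v}\,\frac{K_\theta(u,q)}{e^{u-q/2}}\,d\pi\le1+\omega\,\frac{1-\lambda+C\sqrt\rho}{\lambda}.$$

*Here $\rho_0,q_0,C$ are absolute constants.*

*(ii) Let $\eta\in(0,1/4)$ and $0<\ell\le\ell_0$, and put $\lambda=1-e^{-\ell}$ and $a=(1-2\eta)\ell$. The law $\pi$ is exact for $|u|\le a$ and $0\le q<q_0\ell^2$, and $\int e^{a^2v/2}\,d\pi\le1+C\lambda$. Here $q_0,C$ depend only on $\eta,\ell_0$.*

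*Proof.* (i) Put

$$H(u,q)=\frac{e^{\lambda u-\lambda^2q/2}-1+\lambda}{\lambda},\qquad J=K_{(1,\,1-\lambda)}.$$

Both are annihilated by $\mathcal L$. On $[-1,1]\times[0,1/2]$, their derivatives of each order are bounded uniformly in $\lambda$. At $q=0$, both equal $1+u+\lambda u^2/2+O(u^3)$.

Hence $H-J$ vanishes at the origin together with its first two $u$-derivatives. By the equation, so does its $q$-derivative. Taylor's theorem now shows that

$$h(u,q)=\big(J+\rho^{-5/2}(H-J)\big)(\rho u,\rho^2q)$$

satisfies $h=1+O(\sqrt\rho)$ and $\partial_uh=O(\sqrt\rho)$ on $[-3,3]\times[0,1]$. For small $\rho_0$, Lemma 1 applies with $a=2$, $b=3$, $q_1=1$, $B=2$, and gives a measure $\nu$.

Let $\pi$ be the mixture of:

- the point $(0,0)$, with weight $1-\lambda$;
- the point $(1/\lambda,(1-\lambda)/\lambda^2)$, with weight $\lambda(1-\rho^{5/2})$;
- the law $\nu^{[\rho\lambda]}$, with weight $\lambda\rho^{5/2}$.

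On the stated rectangle, (4) gives

$$\int K_\theta\,d\pi=1-\lambda+\lambda H(u/\lambda,q/\lambda^2)=e^{u-q/2}.$$

There, both $J(u/\lambda,q/\lambda^2)$ and $e^{u-q/2}$ are $1+O(\rho)$. The last bound of Lemma 1 therefore gives

$$\int(e^{\omega v}-1)\frac{K_\theta}{e^{u-q/2}}\,d\pi\le(1+O(\rho))\,\lambda\big(e^{\rho^2(1-\lambda)/2}-1\big)+O(\lambda\rho^{5/2}).$$

Since $\lambda\rho^2/2=\omega/\lambda$, this is the claim.

(ii) Take $h(u,q)=(e^{\ell u-\ell^2q/2}-e^{-\ell})/\lambda$ on $|u|\le1-\eta$ and $0\le q\le\eta/\ell_0$. There $h\ge\eta e^{-\ell_0}/2$, while $h$ and $|\partial_uh|$ are bounded in terms of $\ell_0$. Apply Lemma 1 with inner half-width $1-2\eta$. Let $\pi$ mix $(0,0)$ and $\nu^{[\ell]}$ with weights $1-\lambda$ and $\lambda$. Exactness follows from (4). The moment bound is that of Lemma 1 at $(0,0)$. ∎

### A.4 Noisy Training (Theorem 3)

**Sampling.** Fix the dataset. For coins $\theta=(\theta_1,\dots,\theta_m)$, put

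$$\bar g_\theta=\sum_i\mu_ig_i,\qquad\Sigma_\theta=I-\sum_iv_ig_ig_i^\top.$$

Both are functions of $w$. Row $t$ of the lower-triangular Cholesky factor $\Gamma$ of $\Sigma_\theta$ depends only on the leading $t\times t$ block, and hence only on $w_1,\dots,w_{t-1}$.

The reader can therefore generate $w=\bar g_\theta+\Gamma\xi$ one coordinate at a time. It aborts if a leading block is not positive definite. This is the meaning of (2) when the $g_i$ depend on $w$. The output has the sub-probability density

$$P_\theta(w)=\mathcal N(w;\bar g_\theta,\Sigma_\theta)\,\mathbf 1\{\Sigma_\theta\succ0\}.$$

**Replacing one coin.** Let $P_j,\bar g_j,\Sigma_j$ correspond to the coins $\theta_1,\dots,\theta_j$ followed by copies of $(1,0)$. Thus $P_0$ is the true density. When $\Sigma_{j-1}\succ0$, define

$$q_j=g_j^\top\Sigma_{j-1}^{-1}g_j,\qquad u_j=q_j+g_j^\top\Sigma_{j-1}^{-1}(w-\bar g_{j-1}).$$

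These depend only on $w$ and $\theta_1,\dots,\theta_{j-1}$. The rank-one inverse and determinant formulas give, at every such $w$,

$$P_j(w)=P_{j-1}(w)\,\frac{K_{\theta_j}(u_j,q_j)}{e^{u_j-q_j/2}}.\tag{6}$$

If $\Sigma_{j-1}$ is not positive definite, both densities vanish.

Suppose that $\pi$ is exact on $[-a,a]\times[0,\bar q]$, where $\bar q\le a$. Let $\mathcal G_j=\{|u_j|\le a,\ q_j\le\bar q\}$, and define the measures

$$Q_j=P_j(w)\,\mathbf 1_{\mathcal G_1\cap\dots\cap\mathcal G_j}\;dw\;\pi(d\theta_1)\cdots\pi(d\theta_j).$$

**Lemma 3.** *The total variation distance between the reader's output and the true output is at most*

$$2m\exp\Big(-\frac{(a-\bar q)^2}{2\bar q}\Big)+\sum_{j=1}^mQ_{j-1}(q_j>\bar q).\tag{7}$$

*Proof.* By (6) and exactness, integrating $\theta_j$ out of $Q_j$ leaves $\mathbf 1_{\mathcal G_j}Q_{j-1}$. So the $w$-marginal of $Q_m$ is dominated by the true law. By definition it is also dominated by the reader's law. The distance is therefore at most the missing mass, $\sum_jQ_{j-1}(\mathcal G_j^c)$.

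Under $P_{j-1}$ with fixed coins, $u_j-q_j=\sum_tb_t\xi_t$, where $b=\Gamma^{-1}g_j$. Each $b_t$ is determined before $\xi_t$ is drawn, and $\sum_tb_t^2=q_j$. Set $b_t=0$ after an abort. For every real $r$, the variable $\exp(r\sum_tb_t\xi_t-\frac12r^2\sum_tb_t^2)$ has mean one. Markov's inequality gives

$$P_{j-1}(|u_j|>a,\ q_j\le\bar q)\le2e^{-(a-\bar q)^2/(2\bar q)}.$$

Summing over $j$ proves (7). ∎

**Lemma 4.** *Let fixed vectors $g_i$ satisfy (1). Let $v_i\ge0$ be an adapted sequence with $\mathbb E[e^{\omega v_i}\mid\text{past}]\le1+\omega\bar v$. Then for $t>0$,*

$$\mathbb P\Big[\Big\|\sum_iv_ig_ig_i^\top\Big\|>\bar v\kappa+t\Big]\le m\,e^{-\omega t/\delta^2}.$$

*Proof.* Work in the span of the $g_i$, which has dimension at most $m$. Since $e^{rx}-1\le r(e^x-1)$ for $r\in[0,1]$,

$$\log\mathbb E\big[\exp(\omega v_ig_ig_i^\top/\delta^2)\mid\text{past}\big]\preceq\omega\bar v\,g_ig_i^\top/\delta^2.$$

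Apply (3) successively, using monotonicity of the trace exponential. This gives

$$\mathbb E\operatorname{tr}\exp\Big(\frac{\omega}{\delta^2}\sum_i(v_i-\bar v)g_ig_i^\top\Big)\le m.$$

Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.** Use Lemma 2(i) with $\rho=c_0\eta^2$. Choose the absolute constant $c_0$ small enough that $\rho\le\rho_0$ and the term $C\sqrt\rho$ in that lemma is at most $\eta/2$. Put

$$a=\rho\lambda,\qquad\bar q=8\delta^2/\eta,\qquad\bar v=(1-\lambda+\eta/2)/\lambda.$$

The first condition on $\lambda$ says that $\kappa\le\lambda/(1-\lambda+\eta)$. Hence $\bar v\kappa\le1-\eta/4$. The second condition, with a large enough constant, gives

$$a^2/\bar q\ge24\log(m/\varepsilon),\qquad\bar q<q_0a^2,\qquad\bar q\le a/2.$$

To bound the sum in (7), consider the following process. Draw $w$ from the true law. At step $j$, stop if $\mathcal G_j$ fails. Otherwise draw $\theta_j$ from the probability law

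$$K_\theta(u_j,q_j)\,e^{-u_j+q_j/2}\,\pi(d\theta).$$

Set all remaining $v_i$ to zero upon stopping. By (6), $Q_j$ is the law of this process restricted to surviving $j$ steps. So the sum in (7) is the probability of stopping with $q_j>\bar q$.

Condition on a $w$ for which (1) holds. The $g_i$ are now fixed, and Lemma 2(i) supplies the hypothesis of Lemma 4. Stopping with $q_j>\bar q$ requires $\|\sum_iv_ig_ig_i^\top\|>1-\eta/8$. By Lemma 4 with $t=\eta/8$, this has probability at most $me^{-a^2/(2\bar q)}$.

Thus (7) is at most $\varepsilon_0+3me^{-a^2/(8\bar q)}\le\varepsilon_0+\varepsilon$. ∎

### A.5 Limits of Counting (Theorem 2)

It suffices to argue along subsequences, and $k^*\le m$ always holds. We may therefore assume that $\max\{\tau,\beta\}$ stays bounded away from one. Put

$$n=N-m\asymp N,\qquad g_i=z_i/\sqrt n,\qquad w=W/\sqrt n,\qquad c=\sqrt{2D(\log m)/N}.$$

Each reader below selects records independently with a probability $\lambda\gtrsim\beta$. Since $\beta m\gtrsim\min\{m,\sqrt{mR}\}\to\infty$, it selects at most $(1+o(1))\lambda m$ records with high probability. We make it abort otherwise, and an aborting reader outputs a fixed model. If its total variation error tends to zero, then $k^*\le(1+o(1))\lambda m$.

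**Regime (a) and the general bound.** By (G2) and (G3), condition (1) holds with high probability for

$$\delta^2=\frac{2D+8\log m}{n},\qquad\kappa=\frac{(\sqrt m+\sqrt D+m^{1/4})^2}{n}.$$

If $D\ge\log m$, then $(\log m)/\sqrt N\le c$. Otherwise $\tau=R/D\ge1/\log m$, so $(\log m)/\sqrt N=o(\tau)$. In both cases,

$$\delta\sqrt{\log m}=O(c)+o(\tau).$$

In regime (a), $c=o(\tau)$ and $D=o(m)$, so $\kappa/(1+\kappa)\sim\tau$. For each small fixed $\eta$, Theorem 3 applies with $\varepsilon=1/m$ and $\lambda=(1+2\eta)\tau$. Letting $\eta\to0$ proves (a).

For the general bound, concavity gives $1-e^{-c}\le\beta\sqrt{(\log m)/L}$. The claim is thus trivial unless $\tau+c$ is below a small absolute constant. In that case $\kappa=O(\tau+c)$, and Theorem 3 applies with $\eta=1$, $\varepsilon=1/m$ and $\lambda=O(\tau+c)$.

**Regime (b).** Since $DL/N$ is bounded, we have $D=o(N)$, $n\sim N$ and $L=\log R$. Fix $\eta>0$, and put

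$$\delta^2=(1+\eta)D/N,\qquad t=\sqrt{2(1+\eta)L},\qquad\ell=\delta t+\delta^2/2.$$

By (G2), $\sum_ig_ig_i^\top\preceq\delta^2I$ with high probability. For such data, the true output can be written as

$$\frac1\delta\sum_i\zeta_ig_i+\mathcal N\Big(0,\ I-\frac1{\delta^2}\sum_ig_ig_i^\top\Big),\qquad\zeta_i\ \text{ i.i.d. }\ \mathcal N(\delta,1).\tag{8}$$

Write $\varphi=\varphi_1$. Replace the density of each $\zeta_i$ by $F/Z$, where

$$F(x)=\max\{\varphi(x-\delta),\,e^{-\ell}\varphi(x)\},\qquad Z=\int F.$$

Because $\varphi(x-\delta)=e^{-\ell}\varphi(x)e^{\delta(x+t)}$, the function $F$ differs from $\varphi(\cdot-\delta)$ only on $x<-t$. Consequently $0\le Z-1\le\delta e^{-t^2/2}$, and

$$\int\Big(\sqrt{F(x)}-\sqrt{\varphi(x-\delta)}\Big)^2dx\le\frac{\delta^2}4\int_{-\infty}^{-t}(x+t)^2\varphi(x)\,dx\le\delta^2e^{-t^2/2}.$$

Normalizing $F$ at most doubles this $L^2$ distance. Squared Hellinger distance is subadditive over products, and $m\delta^2e^{-t^2/2}=(1+\eta)R^{-\eta}\to0$. So the replacement changes (8) by $o(1)$ in total variation.

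The density $F/Z$ contains $\varphi$ as a mixture component with weight $1-\lambda=e^{-\ell}/Z$. A record assigned to that component contributes $\mathcal N(0,g_ig_i^\top/\delta^2)$. This cancels its term in the covariance in (8), so the record need not be opened. Finally, $\lambda\le(1+\eta+o(1))\beta$. Letting $\eta\to0$ proves (b).

**Regime (c).** Here $c$ is bounded and $\beta\sim1-e^{-c}$. Also $\tau=o(c)$, $n\sim N$, and $D\ge R\ge m^{1-o(1)}$. Fix $\eta\in(0,1/4)$, and use Lemma 2(ii) with

$$a=(1+2\eta)c,\qquad\ell=\frac a{1-2\eta},\qquad\omega=\frac{a^2}2,\qquad\bar q=\delta^2=(1+\eta)\frac DN.$$

Then $\omega/\delta^2\ge(1+3\eta)\log m$ and $\bar q=o(a^2)$. Lemma 3 therefore applies, and the first term of (7) tends to zero.

The $q_j$ now do not depend on $w$. So the sum in (7) is at most the probability, under *independent* coins, that some $q_j$ exceeds $\bar q$. We bound this probability averaged over the data.

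By (G1) and (G2), with high probability $\max_i|g_i|^2\le(1+o(1))D/N$, and (1) holds with $\kappa=O(\tau+D/N)$. The coins satisfy the hypothesis of Lemma 4 with $\bar v=C\lambda/\omega=O(1/c)$, so $\bar v\kappa\to0$.

Put $A_j=\sum_{i<j}v_ig_ig_i^\top$. Since $(1+3\eta)(1-\eta)>1$, Lemma 4 with $t=1-\eta$ shows that $\|A_{m+1}\|\le1-\eta/2$ with high probability. Moreover $\mathbb Ev_i\le\bar v$, so

$$\mathbb E\operatorname{tr}A_{m+1}\le m\bar vD/n=o(D).$$

Each $z_j$ is independent of $A_j$, and $A_j\preceq A_{m+1}$. By (G3) and a union bound, $\max_jz_j^\top A_jz_j=o_P(D)$. Hence, with high probability, for every $j$,

$$q_j=g_j^\top(I-A_j)^{-1}g_j\le|g_j|^2+\frac2\eta\,g_j^\top A_jg_j\le\bar q.$$

The reader's error tends to zero, and $\lambda=1-e^{-\ell}\le\frac{1+2\eta}{1-2\eta}(1-e^{-c})$. Letting $\eta\to0$ proves (c). ∎

### A.6 Maximum Margin (Theorem 4)

Let $\operatorname{err}(f)$ be the population error. If $f$ makes no mistake on $S$ and $\operatorname{err}(f)>0$, report

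$$\hat k=m-\frac{\log(1/\alpha)}{\operatorname{err}(f)}.$$

Otherwise report zero.

For a $k$-reader, $\hat k>k$ requires both that $(m-k)\operatorname{err}(f)>\log(1/\alpha)$ and that all closed records are classified correctly. Given the reader's view, this has probability at most $\alpha$. So $\hat k$ is a certificate.

It remains to bound the adversary's error from below, by a standard counting argument. The learner is rotation equivariant, so we may take $\mathbf e$ uniform on the sphere. Given the inputs, homogeneous halfspaces induce at most

$$2\sum_{j<D}\binom{N-1}{j}\le2\Big(\frac{eN}{D-1}\Big)^{D-1}$$

labelings (Cover, 1965). Each labeling determines one output.

A spherical cap of angular radius $\phi\le\pi/2$ has measure at most $\phi^{D-1}/2$. Take $\phi=(D-1)/(2eN)$. By a union bound, the output lies within angle $\phi$ of $\mathbf e$ with probability at most $2^{1-D}\le1/2$. Otherwise $\operatorname{err}(f)\ge\phi/\pi$. The output makes no mistake on $S$, which gives the stated bound. ∎
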